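# Triangles and the optimal utility of repeated observations under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user observes $n$ randomization mechanisms, each providing $\epsilon$-differential privacy with respect to an adjacency graph on a finite set of secrets. Boreale and Paolini showed that, when one mechanism is repeated, the expected loss converges at an exponential rate of at most $\epsilon$. We let each mechanism depend on the earlier observations, and determine the optimal excess loss up to a factor independent of $n$. Put $t=2^\epsilon$, $\beta=2\sqrt t/(1+t)$ and $\gamma=(2u-1)/u^2$, where $u>1$ solves $u^2+u=t+1$. If the goal is to identify the secret, then on every graph with an edge the optimum is $\Theta(\beta^n/\sqrt n)$ when the graph has no triangle, and $\Theta(\gamma^n)$ when it has one. We also classify all non-constant queries on databases with Hamming adjacency: the optimum is $\Theta(\gamma^n)$ if changing one individual's record can produce three different answers, and $\Theta(\beta^n/\sqrt n)$ otherwise. Finally, on a non-bipartite graph no fixed mechanism identifies the secret at the optimal rate.

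**Keywords:** differential privacy, quantitative information flow, utility, adaptive composition, error exponents.

## 1 Introduction

Randomization protects a secret by limiting what one observation can reveal. When observations accumulate, the noise averages out. The speed at which this happens measures both the utility of a system for an honest user and its exposure to an adversary.

Boreale and Paolini [3] studied this speed for independent executions of one mechanism. For a strictly positive channel matrix with distinct rows, they proved that the expected loss converges at rate $\rho_{\mathcal R}$, the least Chernoff information between two rows (their Theorem 9). They then proved that $\rho_{\mathcal R}\le\epsilon$ under $\epsilon$-differential privacy (DP), and under their worst-case notion of $\epsilon$-security (their Theorem 10). Their exact value for the geometric mechanism is far smaller: about $0.085$ at $\epsilon=1$.

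We ask for the best performance that privacy permits, and enlarge the question in three ways.

1. Each mechanism may be chosen in the light of the previous observations.
2. The user may be interested in a query on the secret, rather than in the secret itself.
3. We seek the excess loss up to a constant factor, which is finer than its rate.

Throughout, the graph, the query, $\epsilon>0$, a prior of full support and a loss function are fixed, and $n$ grows. The privacy constraint applies to each observation. With $\beta<\gamma$ as in the abstract, our results are as follows.

- For identifying the secret, we classify all graphs with an edge. The optimal excess loss is $\Theta(\beta^n/\sqrt n)$ on triangle-free graphs and $\Theta(\gamma^n)$ on all others.
- For general queries, the optimum is $\Theta(\gamma^n)$ whenever three mutually adjacent secrets have three different answers. Otherwise it is $\Theta(\beta^n/\sqrt n)$, provided some edge changes the answer and every edge lies in a unique maximal clique. This covers all non-constant queries on the standard database domains.
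- For identifying the secret on a non-bipartite graph, every fixed mechanism has a strictly smaller rate than the best adaptive strategy.

**Related work.** For two adjacent secrets, the composition theorem of Kairouz, Oh and Viswanath [7] shows that repeated randomized response is optimal, even among adaptive strategies. The lower bound of order $\beta^n/\sqrt n$ is a consequence of their theorem. Our contribution is to say when it can be met for all pairs at once, and what replaces it in the presence of triangles.

For one fixed mechanism on the complete graph with $k$ vertices, Nam, Park, Lee and Bae [9, Proposition 5] found the optimal rate:
$$-\log\Big(1-(\sqrt t-1)^2\max_{0\le j\le k}\frac{j(k-j)}{(k-1)(jt+k-j)}\Big).$$
They use the staircase mechanisms of [8], as we do. Optimal mechanisms for a single observation are studied in [6, 11, 12]. Brenner and Nissim [4] showed that cycles in the graph of query answers obstruct universally optimal mechanisms.

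If only binary randomized response is allowed, adaptive identification becomes coding for a binary symmetric channel with feedback. Berlekamp [1] found the exponent for any fixed number of messages, at least three; in our notation it is $-\log\big((t^{1/3}+t^{2/3})/(1+t)\big)$. The observation that three competing hypotheses are harder than two is his. The rate $-\log\gamma$ is strictly larger than his exponent.

Our problem is an instance of active hypothesis testing [10], and adaptive adversaries appear in quantitative information flow in [2]. Vijayan [13] and Zong [14] describe optimal exponents for active testing and for feedback coding through games. Those descriptions involve a limit or a differential equation, and they concern the exponent only. The coefficients $M_{\mathcal R}$ below also occur in the Hamiltonian of [13]. Our upper bounds use the exponential-weights method of online learning [5].

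**Structure of the paper.** Section 2 fixes terminology, and Section 3 states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 compares adaptive strategies with fixed mechanisms, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Basic terminology

Let $G=(\mathcal X,\sim)$ be a finite graph with $k$ vertices, called *secrets*. Fix $\epsilon>0$ and put $t=2^\epsilon$. As in [3], $\log$ has base 2.

A *mechanism* $\mathcal R$ is a stochastic matrix $p(y|x)$ with rows indexed by $\mathcal X$ and finitely or countably many columns. It provides *$\epsilon$-DP* if $p(y|x)\le t\,p(y|x')$ for all $y$ whenever $x\sim x'$. It is *$\epsilon$-secure* if this holds for all $x,x'$; by [3, Theorem 1], this is worst-case security.

Let $S_1,\dots,S_m$ be a list of subsets of $\mathcal X$ that covers every secret exactly $r$ times. We write $[S_1,\dots,S_m]$ for the $\epsilon$-secure mechanism
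$$p(j|x)=\frac{t^{\mathbf 1\{x\in S_j\}}}{rt+m-r}.$$
The *test* of $S$ is $T_S=[S,S^c]$, that is, binary randomized response. It *separates* two secrets if exactly one of them lies in $S$.

For a probability vector $\lambda$ on $\mathcal X$ and a positive vector $z$, put
$$z^\lambda=\prod_x z_x^{\lambda_x},\qquad M_{\mathcal R}(\lambda)=\sum_y\prod_x p(y|x)^{\lambda_x}.$$
For a list mechanism, $M(\lambda)=\sum_j t^{\lambda(S_j)}/(rt+m-r)$. In particular $M_{T_S}(\lambda)=h(\lambda(S))$, where
$$h(s)=\frac{t^s+t^{1-s}}{1+t}.$$
The function $h$ is strictly log-convex and symmetric about $1/2$, and $h(0)=1$.

### 2.2 Strategies and utility

A *query* is a map $f$ from $\mathcal X$ onto a set of answers. A pair of secrets is *critical* if their answers differ. A *critical edge* is an adjacent critical pair, and a *critical triangle* is a triangle whose three edges are critical.

Fix a prior $p(x)>0$ and a real loss function on pairs of answers, with $loss(w,w)<loss(w,w')$ for $w\ne w'$.

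**Definition 1 (optimal excess loss).** A *strategy* assigns an $\epsilon$-DP mechanism to every history $y^i=(y_1,\dots,y_i)$ with $0\le i<n$. That mechanism, run on the same secret, produces $y_{i+1}$. Given a guessing function $g$, the *excess loss* is
$$\sum_x p(x)\sum_{y^n}p(y^n|x)\big(loss(f(x),g(y^n))-loss(f(x),f(x))\big).$$
We write $\Delta_n$ for its infimum over all strategies and guessing functions.

When $f$ is the identity and one mechanism is repeated, the excess loss is the quantity $U_n-U_{\mathcal R}$ of [3, Theorem 9].

The *likelihood vector* of a history is $z=(p(y^i|x))_x$. We write $z_{(2)}$ for its second largest entry. For a function $F$ that is homogeneous of degree one, define
$$(\mathcal RF)(z)=\sum_yF\big((z_xp(y|x))_x\big),\qquad \langle F\rangle_i=\sum_{y^i}F\big((p(y^i|x))_x\big).$$
Thus $\langle F\rangle_0=F(\mathbf 1)$ and $\mathcal Rz^\lambda=M_{\mathcal R}(\lambda)z^\lambda$. If the mechanism chosen at each history of length $i$ satisfies $\mathcal RF\le F'$ at that history's likelihood vector, then $\langle F\rangle_{i+1}\le\langle F'\rangle_i$. The same holds with both inequalities reversed.

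The letters $c,C$ denote positive constants that may depend on all the fixed data, but not on $n$, the time or the history.

**Lemma 1.** *Let $\mathrm{Err}(z)$ be the maximum of $\min(z_x,z_{x'})$ over critical pairs. Every strategy has a guessing function with excess loss at most $C\langle\mathrm{Err}\rangle_n$.*

*Proof.* Guess the answer of a most likely secret. Any $x$ with another answer forms a critical pair with that secret, so $z_x\le\mathrm{Err}(z)$. Sum over $x$ and over histories. ∎

### 2.3 The two constants

Put
$$\beta=h(1/2)=\frac{2\sqrt t}{1+t},\qquad u=\frac{\sqrt{4t+5}-1}{2},\qquad\gamma=\frac{2u-1}{u^2}.$$
Define $a$ by $t^a=u$, and put $b=1-2a$. We have $u>1$ and $t=u^2+u-1$. Hence $t>u^2$ and $u^3-t=(u-1)^2(u+1)>0$, so that
$$0<b<1/3<a<1/2.$$
Substituting $t=u^2+u-1$ gives
$$h(a)=\frac{2t^a+t^b}{t+2}=\gamma,\qquad 1-\gamma=\frac{(u-1)^2}{u^2},\qquad t^b-1=\frac{u-1}{u^2}.\tag{1}$$
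In particular $\beta<\gamma<h(1/3)$. The first identity explains the choice of $a$. At the vector $(a,a,b)$, testing one of the two heavier secrets and running ternary randomized response give the same coefficient $M$.

## 3 Optimal utility

Call $G$ *diamond-free* if every edge lies in exactly one maximal clique. Triangle-free graphs have this property. So does the database domain $\mathcal D^m$, where $\mathcal D$ is a finite set of records and two databases are adjacent when they differ in exactly one coordinate.

**Theorem 1.** *Assume that $G$ has a critical edge.*

1. *For all $n\ge1$, $\;c\,\beta^n/\sqrt n\le\Delta_n\le C\gamma^n$. The upper bound is achieved using only $\epsilon$-secure mechanisms.*
2. *If $G$ has a critical triangle, then $\Delta_n=\Theta(\gamma^n)$.*
3. *If $G$ is diamond-free and has no critical triangle, then $\Delta_n=\Theta(\beta^n/\sqrt n)$.*

If there is no critical edge, releasing $f(x)$ provides $\epsilon$-DP, and $\Delta_n=0$. The next two classifications are immediate from the theorem.

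**Corollary 1 (identifying the secret).** *Let $f$ be the identity and let $G$ have an edge. Then $\Delta_n=\Theta(\beta^n/\sqrt n)$ if $G$ is triangle-free, and $\Delta_n=\Theta(\gamma^n)$ otherwise.*

**Corollary 2 (database queries).** *Let $f$ be a non-constant query on $\mathcal D^m$. If $f$ takes three different values as one coordinate varies, for some setting of the other coordinates, then $\Delta_n=\Theta(\gamma^n)$. Otherwise $\Delta_n=\Theta(\beta^n/\sqrt n)$.*

*Remark 1.* Corollary 1 replaces the bound $\epsilon$ of [3, Theorem 10] with $-\log\beta$ or $-\log\gamma$, according to the graph. Both numbers are below $\epsilon/2$. As $\epsilon\to0$ they are asymptotic to $\epsilon^2\ln2/8$ and $\epsilon^2\ln2/9$ respectively. Worst-case security corresponds to the complete graph.

*Example 1.* At $\epsilon=1$, the rates for identifying the secret compare as follows.

| Setting | Rate |
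|---|---|
| Upper bound of [3] | $1$ |
| Optimum on any triangle-free graph with an edge | $0.0850$ |
| Optimum on any graph with a triangle | $0.0801$ |
| Triangle, adaptive binary tests only [1] | $0.0754$ |
| Triangle, best fixed mechanism [9] | $0.0632$ |

*Example 2.* Consider the sum of $m$ records in $\{0,\dots,N\}$, with $N\ge2$. The geometric mechanism needs parameter $2^{-\epsilon/N}$, so by [3, Theorem 11] its rate is of order $N^{-2}$. By Corollary 2, the optimal rate is $-\log\gamma$ for every such $N$.

## 4 Lower bounds

We first reduce to finitely many mechanisms. The following lemma is the staircase reduction of [8] and [9, Lemma 6], stated for graphs.

**Lemma 2.** *Let $H$ be a connected subgraph of $G$. Restricted to $H$, every $\epsilon$-DP mechanism is a post-processing of a mechanism whose columns have the form $w_\ell\,(t^{\ell(x)})_x$. Here $w_\ell\ge0$, and $\ell$ is integer-valued, has minimum $0$, and changes by at most $1$ along each edge of $H$.*

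*Proof.* The columns lie in the pointed polyhedral cone of nonnegative vectors satisfying the DP inequalities on $H$. Since $H$ is connected, nonzero vectors of this cone are positive.

Take such a vector, and suppose the edges along which its ratio is $t^{\pm1}$ do not connect $H$. Scaling one of the resulting components slightly up or down keeps the vector in the cone, so it is not extreme. Hence every extreme ray has the stated form.

Write column $y$ as $\sum_\ell w_{y,\ell}t^\ell$ and put $w_\ell=\sum_yw_{y,\ell}$. The post-processing maps $\ell$ to $y$ with probability $w_{y,\ell}/w_\ell$. ∎

On an edge, the *basic* mechanisms are the trivial mechanism, which has one output, and the separating test $T$. On a triangle $\{1,2,3\}$, they are the trivial mechanism, the tests $T_1,T_2,T_3$ of the singletons, and
$$[1,2,3],\qquad[23,13,12].$$

**Lemma 3.** *Let $H$ be a critical edge or a critical triangle. Then $\Delta_n\ge c\min\langle z_{(2)}\rangle_n$, where the minimum is over strategies on $H$ that use only basic mechanisms.*

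*Proof.* Apply Lemma 2. On an edge, equality of the row sums forces the columns $(t,1)$ and $(1,t)$ to have equal weights.

On a triangle, let $w_x$ be the weight of the indicator of $\{x\}$, and $w'_x$ that of its complement. Equality of the row sums says that $w_x-w_x'$ does not depend on $x$. After removing the tests and the constant column, what remains is therefore a multiple of $[1,2,3]$ or of $[23,13,12]$.

In both cases, any $\epsilon$-DP mechanism can be simulated on $H$ by choosing a basic mechanism at random, running it, and post-processing the output.

The secrets of $H$ have distinct answers. So a guess of the answer gives a guess of the secret in $H$, whose error probabilities sum to at most $C$ times the excess loss. By the simulation, this guesser is a mixture of deterministic guessers that use basic mechanisms. For each of those, the error probabilities sum to at least $\langle z_{(2)}\rangle_n$. ∎

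### 4.1 Two secrets

For two positive likelihoods, define
$$B_0(z,z')=\sum_{j=-1}^1\min(t^{-j/2}z,\;t^{j/2}z'),\qquad B_{\tau+1}=TB_\tau .$$
Then $\min(z,z')\le B_0(z,z')\le C\min(z,z')$. Let $\sigma_\tau$ be a simple symmetric random walk started at $0$. If $z/z'=t^d$, direct calculation gives
$$T\big(\sqrt{zz'}\,\psi(d)\big)=\sqrt{zz'}\,\beta\;\mathbb E\,\psi(d+\sigma_1)\tag{2}$$
for every function $\psi$.

**Lemma 4.**

1. *Every strictly positive mechanism satisfies $\mathcal RB_\tau\le B_\tau$. If $\mathcal R$ runs $T$ alongside other independent mechanisms, then $\mathcal RB_\tau\le B_{\tau+1}$.*
2. *$B_\tau(z,z')\le C\sqrt{zz'}\,\beta^\tau/\sqrt{\tau+1}$, and $B_n(1,1)\ge c\beta^n/\sqrt n$ for $n\ge1$.*
3. *If $z/z'=t^d$ with $d$ an integer, then*
$$B_\tau-B_{\tau+1}=\frac{t-1}{t+1}\sqrt{zz'}\,\beta^\tau\Pr(|d+\sigma_\tau|\le1).$$

*Proof.* Each $B_\tau$ is concave and homogeneous, hence superadditive. This gives the first claim of part 1. Applying that claim to the other mechanisms gives the second.

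By (2),
$$B_\tau=\sqrt{zz'}\,\beta^\tau\sum_{j=-1}^1\mathbb E\,t^{-|d-j+\sigma_\tau|/2}.$$
Part 2 follows from the binomial estimates $\max_m\Pr(\sigma_\tau=m)\le C/\sqrt{\tau+1}$ and $\Pr(|\sigma_n|\le1)\ge c/\sqrt n$.

For $\psi(d)=t^{-|d|/2}$ and integer $d$, the difference $\psi(d)-\beta\,\mathbb E\psi(d+\sigma_1)$ equals $(t-1)/(t+1)$ at $d=0$ and vanishes elsewhere. This proves part 3 for $\tau=0$, and (2) extends it to all $\tau$. ∎

On an edge, both basic mechanisms satisfy $\mathcal RB_\tau\ge B_{\tau+1}$. Thus $\langle B_0\rangle_n\ge B_n(1,1)$ for every basic strategy. Lemmas 3 and 4 now give the lower bound in Theorem 1(1).

From here on, $\mathbf B_\tau(z)$ denotes the sum of $B_\tau(z_x,z_{x'})$ over the critical pairs of the set of secrets under consideration.

### 4.2 Three secrets

We work on a critical triangle. Under a basic strategy, all likelihood ratios are integer powers of $t$. At each likelihood vector, label the secrets so that $z_1\ge z_2\ge z_3$, and write
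$$z_1/z_2=t^{d_0},\qquad z_1z_2/z_3^2=t^d .$$
Then $d\ge d_0\ge0$ and $d\equiv d_0\pmod2$. Put $v=u/\sqrt t<1$, and define
$$W(z)=z_1^az_2^az_3^b=\sqrt{z_1z_2}\,v^d,\qquad W_\tau(z)=\sqrt{z_1z_2}\,\beta^\tau\,\mathbb E\big[v^{d+\sigma_\tau}\mathbf 1\{d+\sigma_\tau\le0\}\big].$$

Let $\sigma'_\tau$ be the walk whose steps are $+1$ with probability $v/(v+v^{-1})<1/2$, and $-1$ otherwise. Since $\beta\,\mathbb Ev^{\sigma_1}=h(a)=\gamma$, a change of measure gives
$$W_\tau(z)=\gamma^\tau W(z)\,q_\tau(d),\qquad\text{where } q_\tau(d)=\Pr(d+\sigma'_\tau\le0).\tag{3}$$

The function $W_\tau$ alone can lose mass in one step. The next lemma shows that any such loss is made up by a gain in $\mathbf B_\tau$.

**Lemma 5.** *Let $C_0=(t+1)(t+2)/(v(t-1))$. For every basic mechanism, every $\tau\ge0$ and every $z$ as above,*
$$\mathcal R(W_\tau+C_0\mathbf B_\tau)\ge W_{\tau+1}+C_0\mathbf B_{\tau+1}.$$

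*Proof.* On each pair of secrets, a basic mechanism acts as the trivial mechanism with some probability $s$, and as $T$ otherwise. For that pair,
$$\mathcal RB_\tau-B_{\tau+1}=s(B_\tau-B_{\tau+1})\ge0.\tag{4}$$

*Case 1: $\mathcal R=T_1$ and $z_1>z_3$, or $\mathcal R=T_2$ and $z_2>z_3$.* After either output, secret 3 is still a least likely secret. The quantity $\sqrt{z_1z_2}$ is multiplied by $\beta/2$, and $d$ changes by $+1$ for one output and by $-1$ for the other. Hence $\mathcal RW_\tau=W_{\tau+1}$, and (4) finishes this case.

*Case 2: all other situations.* Some pair with likelihoods $(z_1,z_2)$ has $s\ge1/(t+2)$:

- for the trivial mechanism, $T_3$, $[1,2,3]$ and $[23,13,12]$, take the pair $\{1,2\}$, where $s$ equals $1$, $1$, $1/(t+2)$ and $t/(2t+1)$ respectively;
- for $T_2$ with $z_2=z_3$, take $\{1,3\}$;
- for $T_1$ with $z_1=z_3$, take $\{2,3\}$.

By (4) and Lemma 4(3),
$$C_0(\mathcal R\mathbf B_\tau-\mathbf B_{\tau+1})\ge v^{-1}\sqrt{z_1z_2}\,\beta^\tau\Pr(|d_0+\sigma_\tau|\le1).\tag{5}$$

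We claim that $M_{\mathcal R}(a,a,b)\ge\gamma$ for every basic mechanism. For $T_1$, $T_2$ and $[1,2,3]$, equality holds by (1). The trivial mechanism gives $1$, and $T_3$ gives $h(b)>\gamma$. For $[23,13,12]$,
$$(2t+1)M=(1+t)\big(2\gamma+h(b)\big)-(t+2)\gamma\ge(2t+1)\gamma .$$
Since $a>b$, the function $W$ is the maximum of the monomials whose exponents are permutations of $(a,a,b)$. The claim therefore gives $\mathcal RW\ge\gamma W$.

We have $t^d=z_1z_2z_3/(\min_xz_x)^3$. Up to a common factor, an output multiplies at most two likelihoods by $t$, so it increases $d$ by at most $2$. As $q_\tau$ is nonincreasing, (3) gives
$$\mathcal RW_\tau\ge\gamma^{\tau+1}Wq_\tau(d+2),\qquad W_{\tau+1}\le\gamma^{\tau+1}Wq_\tau(d-1).$$
Subtracting, and undoing the change of measure,
$$W_{\tau+1}-\mathcal RW_\tau\le\gamma^{\tau+1}W\Pr(|d+\sigma'_\tau|\le1)\le v^{-1}\sqrt{z_1z_2}\,\beta^\tau\Pr(|d+\sigma_\tau|\le1).$$
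By unimodality of the binomial distribution, the last probability does not increase when a nonnegative $d$ grows by $2$. So it is at most $\Pr(|d_0+\sigma_\tau|\le1)$, and (5) covers the loss. ∎

Iterating Lemma 5, every basic strategy satisfies
$$\langle W_0+C_0\mathbf B_0\rangle_n\ge W_n(\mathbf 1)=\gamma^n\Pr(\sigma'_n\le0)\ge\gamma^n/2 .$$
The function $W_0$ vanishes unless $d=0$, in which case it equals $z_2$. Hence $W_0+C_0\mathbf B_0\le Cz_{(2)}$, and Lemma 3 gives $\Delta_n\ge c\gamma^n$. This is the lower bound in Theorem 1(2).

## 5 Upper bounds

Both strategies maintain a smoothed maximum of monomials in the likelihoods. Given finitely many probability vectors $\lambda^i$, coefficients $c_i>0$ and a number $\eta>0$, put
$$\Phi(z)=\Big(\sum_i(c_iz^{\lambda^i})^\eta\Big)^{1/\eta},\qquad\pi_i=\Big(\frac{c_iz^{\lambda^i}}{\Phi(z)}\Big)^\eta,\qquad\mu=\sum_i\pi_i\lambda^i .\tag{6}$$
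The weights $\pi_i$ sum to one.

Each strategy draws its mechanisms from a fixed finite family of strictly positive matrices. Choose $K$ so that $|\ln p(y|x)-\ln p(y|x')|\le K-1$ throughout that family.

**Lemma 6.** *Let $\eta\le1/K$. Obtain $\Phi'$ from $\Phi$ by multiplying each $c_i$ by $e^{\kappa_i}$, where $0\le\kappa_i\le1$. Then, for every mechanism of the family and every index $*$,*
$$(\mathcal R\Phi')(z)\le\Phi(z)\,M_{\mathcal R}(\mu)\exp\Big(\sum_i\pi_i\kappa_i+\eta K^2(1-\pi_*)\Big).$$

*Proof.* Fix an output $y$ and put $\xi_i=\kappa_i+\sum_x\lambda^i_x\ln p(y|x)$. Then $|\xi_i-\xi_*|\le K$. Using $e^s\le1+s+s^2$ for $|s|\le1$, with $s=\eta(\xi_i-\xi_*)$, we get
$$\frac1\eta\ln\sum_i\pi_ie^{\eta\xi_i}\le\sum_i\pi_i\xi_i+\eta K^2(1-\pi_*).$$
The left side is the logarithm of the contribution of $y$ to $(\mathcal R\Phi')(z)/\Phi(z)$. Exponentiate and sum over $y$. ∎

### 5.1 The scenario without critical triangles

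Assume that $G$ is diamond-free and has no critical triangle. If $f$ takes only two values, repeat the test of one answer class. Then $\langle\mathbf B_0\rangle_n=\mathbf B_n(\mathbf 1)$, and Lemmas 1 and 4 give the required bound. We therefore assume that $f$ takes at least three values.

Call the maximal cliques *lines*. The query takes at most two values on each line. Diamond-freeness has two consequences:

- a vertex outside a line has at most one neighbor on it;
- for any vertex $x_0$, the sets $L\setminus\{x_0\}$, with $L$ a line through $x_0$, partition the neighbors of $x_0$, and no edge joins two of these sets.

Call a family of disjoint nonempty sets *scattered* if no edge joins two of its members. Running the tests of all members independently provides $\epsilon$-DP, since at most one test separates any given edge. This is where a sparse graph helps: several tests cost only one $\epsilon$. The resulting mechanism has $M(\mu)=\prod_jh(\mu(S_j))$.

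Let $\mathcal K$ be the compact convex set of probability vectors that give mass at most $1/2$ to each answer class and at most $7/8$ to each line.

**Lemma 7.** *There is $\theta<\beta$ such that every $\mu\in\mathcal K$ admits a scattered family with $M(\mu)\le\theta$. Given a line $L$ with $\mu(L)\ge2/3$, the family can be chosen so that one of its tests separates every critical pair in $L$.*

*Proof.* Strict log-convexity gives $h(s)<\beta^{2s}$ for $0<s<1/2$. Hence $M(\mu)<\beta$ for every scattered family with the following property:

> $(\ast)$ Each member has mass at most $1/2$, at least two members have positive mass, and the total mass is at least $1/2$.

We construct such a family for each $\mu\in\mathcal K$.

*Case 1: a line $L$ has mass greater than $1/2$.* Split $L=P\cup Q$ according to the answer. Both parts have mass in $(0,1/2]$. Let $O_P$ be the set of vertices outside $L$ with no neighbor in $P$, and define $O_Q$ likewise. Then $O_P\cup O_Q=\mathcal X\setminus L$, and this set has mass in $(0,1/2)$.

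The total masses of $\{P,O_P\}$ and of $\{Q,O_Q\}$ add up to at least $1$. If one total exceeds $1/2$, that family satisfies $(\ast)$. Otherwise both totals equal $1/2$, and we take a family whose second member has positive mass. The test of $P$, or of $Q$, separates every critical pair in $L$.

*Case 2: every line has mass at most $1/2$.* Let $x_0$ be a heaviest vertex. If its neighbors have total mass at least $1/2$, take the sets $L\setminus\{x_0\}$ for the lines $L$ through $x_0$. Each has mass less than $1/2$, so $(\ast)$ holds.

Otherwise, $x_0$ and its non-neighbors have total mass greater than $1/2$. Add non-neighbors to a set $S$, one at a time, until $\mu_{x_0}+\mu(S)$ first exceeds $1/2$. The last vertex added is no heavier than $x_0$, so $0<\mu(S)\le1/2$. The family $\{\{x_0\},S\}$ satisfies $(\ast)$.

Finally, there are finitely many families, and each $M$ is continuous. Compactness of $\mathcal K$ gives a uniform bound below $\beta$. For the second assertion, apply the same argument on each compact set $\mathcal K\cap\{\mu(L)\ge2/3\}$, using only the families that separate the critical pairs of $L$. ∎

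Identify a critical pair $e=\{x,x'\}$ with the uniform distribution on it, so that $z^e=\sqrt{z_xz_{x'}}$. Let $\Psi$ be the function (6) with all coefficients equal to $1$ and with vectors
$$\tfrac34e+\tfrac14e'.$$
Here $(e,e')$ runs over the ordered pairs of critical pairs whose union is not a clique; we allow $e=e'$. Such pairs exist, because three secrets with distinct answers do not form a clique. All these vectors lie in $\mathcal K$, and therefore so does $\mu$.

Fix $\eta\le1/K$ with $\theta_1:=\theta e^{\eta K^2}<\beta$. Then fix a large constant $\Gamma>1$.

**The strategy.** At likelihood vector $z$, let $e$ be a critical pair maximizing $z^e$. If $z^e\le\Gamma\Psi(z)$, use any family supplied by Lemma 7 for the vector $\mu$.

Suppose instead that $z^e>\Gamma\Psi(z)$. Then $e$ is an edge, since otherwise $z^e$ would be one of the terms of $\Psi$. Let $L$ be its line. For a critical pair $e'\not\subseteq L$, the union $e\cup e'$ is not a clique. Therefore $(z^e)^{3/4}(z^{e'})^{1/4}\le\Psi$, that is,
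$$z^{e'}\le\Psi\,(\Psi/z^e)^3\le\Psi .\tag{7}$$
It follows that every term $(e',e'')$ of $\Psi$ with $e'\not\subseteq L$ is at most
$$(z^{e'})^{3/4}(z^e)^{1/4}\le\Psi\,(\Psi/z^e)^2\le\Psi/\Gamma^2 .$$
For $\Gamma$ large enough, these terms have total weight at most $1/9$. Every other term gives $L$ mass at least $3/4$, so $\mu(L)\ge2/3$. Use a family from Lemma 7 that separates all critical pairs in $L$.

**Analysis.** Lemma 6 gives $\mathcal R\Psi\le\theta_1\Psi$ at every step, so $\langle\Psi\rangle_i\le C\theta_1^i$. At every step, each critical pair $e'$ either is separated by one of the tests or satisfies $z^{e'}\le\Gamma\Psi$; in the second branch of the strategy this follows from (7). Parts 1 and 2 of Lemma 4 then give
$$\mathcal R\mathbf B_\tau\le\mathbf B_{\tau+1}+\frac{C\beta^\tau}{\sqrt{\tau+1}}\,\Psi .$$
Apply this at time $i$ with $\tau=n-i-1$, and sum:
$$\langle\mathrm{Err}\rangle_n\le\langle\mathbf B_0\rangle_n\le\mathbf B_n(\mathbf 1)+C\sum_{i=0}^{n-1}\frac{\beta^{n-i-1}\theta_1^i}{\sqrt{n-i}} .$$
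Since $n\le(i+1)(n-i)$ and $\theta_1<\beta$, the right side is $O(\beta^n/\sqrt n)$. With Lemma 1 and Section 4.1, this proves Theorem 1(3).

### 5.2 The general scenario

It remains to prove $\Delta_n\le C\gamma^n$ using $\epsilon$-secure mechanisms. For $k=2$, repeating $T$ suffices. Let $k\ge3$.

We use the finite family consisting of:

- all tests;
- the mechanisms $[S_1,S_2,S_3]$, for partitions of $\mathcal X$ into three sets;
- the mechanisms $[S_1\cup S_2,\,S_1\cup S_3,\,S_2\cup S_3,\,S_4,\,S_4]$, for partitions of $\mathcal X$ into four sets.

Let $m(\mu)$ be the minimum of $\ln M_{\mathcal R}(\mu)$ over this family. Put $\lambda^*=(a,a,b,0,\dots,0)$. The norm $\|\cdot\|$ below is the $\ell_1$ norm.

**Lemma 8.** *There is $c_0>0$ such that every probability vector with $1/2\ge\mu_1\ge\dots\ge\mu_k$ satisfies*
$$m(\mu)\le\ln\gamma-c_0\|\mu-\lambda^*\| .$$

*Proof.* We first show that $m(\mu)<\ln\gamma$ when $\mu\ne\lambda^*$. If some set has mass in $(a,1-a)$, its test suffices. Assume that no set does, so that every set of mass at most $1/2$ has mass at most $a$.

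Start from the singletons, and merge the two lightest blocks as long as at least four blocks remain. Each merged block has mass at most $1/2$. We end with three blocks whose masses $s_1,s_2,s_3$ are all at most $a$. The vector of these masses lies in the triangle spanned by the permutations of $(a,a,b)$.

The function $\sum_jt^{s_j}/(t+2)$ is strictly convex, and by (1) it equals $\gamma$ at the vertices of that triangle. So the ternary mechanism suffices, unless the masses are $a,a,b$.

In that remaining case, since $\mu\ne\lambda^*$, some block splits into two parts of positive mass. Each part has mass at least $b$: otherwise its union with another block of mass $a$ would have mass in $(a,1-a)$. Thus the split block has mass $a$.

Call its parts $S_1,S_2$. Let $S_3$ be the block of mass $b$, and $S_4$ the other block of mass $a$. Since $b\le\mu(S_1)\le a-b$, convexity shows that the five-output mechanism satisfies
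$$(2t+3)M=3u+t^{\mu(S_1)+b}+t^{\mu(S_2)+b}\le4u+t^{2b}.$$
By (1), $(2t+3)\gamma=4u+2t^b-\gamma$. Consequently
$$(2t+3)(M-\gamma)\le(t^b-1)^2-(1-\gamma)=\frac{(u-1)^2}{u^4}-\frac{(u-1)^2}{u^2}<0 .$$

Next consider $\mu$ near $\lambda^*$. Put $\alpha_i=\mu_i-a$ for $i=1,2$, and $\zeta=\sum_{j\ge4}\mu_j\ge0$. Use the tests of $\{i\}\cup\{4,\dots,k\}$ for $i=1,2$, and the mechanism $[\{1\},\{2\},\{3,\dots,k\}]$. Since $h'(a)<0$ and $t^a>t^b$, Taylor expansion gives constants $c_1,c_2>0$ with
$$m(\mu)-\ln\gamma\le-\max\{c_1(\alpha_1+\zeta),\;c_1(\alpha_2+\zeta),\;-c_2(\alpha_1+\alpha_2)\}+O(\|\mu-\lambda^*\|^2).$$
On the half-space $\zeta\ge0$, this maximum is continuous, positively homogeneous, and positive away from the origin. It is therefore at least $c(|\alpha_1|+|\alpha_2|+\zeta)\ge(c/2)\|\mu-\lambda^*\|$. This proves the lemma near $\lambda^*$. Continuity and compactness prove it elsewhere. ∎

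Let $\Lambda_3$ be the set of permutations of $\lambda^*$, and $\Lambda_2$ the set of permutations of $(\frac12,\frac12,0,\dots,0)$. For $\kappa\in(0,1]$ and $\eta\in(0,1/K]$, define
$$\Phi_\tau(z)=\Big(\sum_{\lambda\in\Lambda_3}(z^\lambda)^\eta+\sum_{\lambda\in\Lambda_2}(e^{-\kappa\tau}z^\lambda)^\eta\Big)^{1/\eta}.$$
Then $\Phi_0(z)\ge z_{(2)}\ge\mathrm{Err}(z)$, and $\Phi_n(\mathbf 1)$ is bounded in $n$.

**The strategy.** When $\tau\ge1$ observations remain, compute $\pi$ and $\mu$ from $\Phi_\tau$ by (6), and run a mechanism attaining $m(\mu)$.

Label the secrets so that $z_1\ge\dots\ge z_k$. Pairing the terms that are exchanged by a transposition shows that $\mu_1\ge\dots\ge\mu_k$. Also $\mu_1\le1/2$, so Lemma 8 applies. Write $\pi_*$ for the weight of $\lambda^*$, and put $\delta_\tau=e^{-\eta\kappa(a-b)\tau}$.

**Lemma 9.** *We have $1-\pi_*\le C_1(\|\mu-\lambda^*\|+\delta_\tau)$, where $C_1$ depends only on $k$ and $\epsilon$.*

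*Proof.* The constants in this proof depend only on $k$ and $\epsilon$. Let $\omega$ be the total weight of $\Lambda_2$.

The vectors of $\Lambda_3$ all have the same Euclidean length. Hence $\lambda^*\cdot(\lambda^*-\lambda)\ge c$ for $\lambda\in\Lambda_3\setminus\{\lambda^*\}$. On $\Lambda_2$ the same inner product is at least $-1$. Averaging with the weights $\pi$ gives
$$c\,(1-\pi_*-\omega)\le\|\mu-\lambda^*\|+\omega .$$
It is therefore enough to bound $\omega$.

Suppose first that $z_1/z_3\le e^{\kappa\tau}$. Each term from $\Lambda_2$ is at most
$$e^{-\kappa\tau}\sqrt{z_1z_2}\le e^{-\kappa\tau}(z_1/z_3)^bz^{\lambda^*}\le e^{-\kappa(1-b)\tau}z^{\lambda^*}.$$
Thus $\omega\le C\delta_\tau$.

Suppose next that $z_1/z_3>e^{\kappa\tau}$. Let $\nu$ be the total weight of the vectors with $\lambda_1<a$. Each such vector has an index $j\ge3$ with $\lambda_j-\lambda_1\ge a-b$. Exchanging coordinates $1$ and $j$ gives a term with the same coefficient, whose weight is at least $1/\delta_\tau$ times as large. Thus $\nu\le C\delta_\tau$. Moreover,
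$$\mu_1-a\ge(\tfrac12-a)(\omega-\nu)-a\nu .$$
It follows that $\omega\le C(\|\mu-\lambda^*\|+\delta_\tau)$. ∎

Choose $\kappa$ and $\eta$ small enough that $(\kappa+\eta K^2)C_1\le c_0$. Passing from $\Phi_\tau$ to $\Phi_{\tau-1}$ multiplies the coefficients on $\Lambda_2$ by $e^\kappa$, and these terms have total weight at most $1-\pi_*$. Lemmas 6, 8 and 9 give
$$\mathcal R\Phi_{\tau-1}\le\Phi_\tau\exp\big(m(\mu)+(\kappa+\eta K^2)(1-\pi_*)\big)\le\gamma\,e^{c_0\delta_\tau}\,\Phi_\tau .$$
Since $\sum_\tau\delta_\tau<\infty$, we obtain $\langle\mathrm{Err}\rangle_n\le\langle\Phi_0\rangle_n\le C\gamma^n$. Lemma 1 gives the upper bound in parts (1) and (2). This completes the proof of Theorem 1. ∎

## 6 Adaptive strategies vs. fixed mechanisms

We return to the setting of [3], in which $f$ is the identity and one mechanism with distinct rows $p_x$ is repeated. Its rate is $\rho_{\mathcal R}=\min_{x\ne x'}C(p_x,p_{x'})$, where the Chernoff information is
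$$C(p,q)=-\log\inf_{0<s<1}\sum_yp(y)^sq(y)^{1-s}.$$
The case $r=1$ of the next result is contained in [9].

**Proposition 1.** *Suppose $G$ contains a cycle of length $2r+1$, and put $Z_r=t^r+2\sum_{j=0}^{r-1}t^j$. Every $\epsilon$-DP mechanism with distinct rows satisfies*
$$2^{-\rho_{\mathcal R}}\ge\beta+\frac{1-\beta}{Z_r}.$$

*Proof.* Post-processing does not increase Chernoff information, so on the cycle we may pass to the mechanism of Lemma 2.

Since the cycle is odd, each column has equal entries at the two ends of some edge. By the DP inequalities, the sum of that column over the cycle is at most $Z_r$ times this common entry.

For an edge $e$ of the cycle, let $s_e$ be the total probability, under either end, of the columns that are constant on $e$. Summing over columns gives $2r+1\le Z_r\sum_es_e$. So some edge has $s_e\ge1/Z_r$.

On that edge the mechanism acts as the trivial mechanism with probability $s_e$, and as $T$ otherwise. The Chernoff information of its two rows is $-\log(s_e+(1-s_e)\beta)$. ∎

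**Corollary 3.** *If $G$ is not bipartite, every fixed $\epsilon$-DP mechanism identifies the secret at a rate strictly below the optimal adaptive rate.*

*Proof.* If two rows are equal, the excess loss does not tend to zero. Otherwise, apply Proposition 1 and Corollary 1.

If $G$ is triangle-free, then $2^{-\rho_{\mathcal R}}>\beta$. If $G$ has a triangle, then $2^{-\rho_{\mathcal R}}\ge(2\sqrt t+1)/(t+2)$. This exceeds $\gamma$ by (1), because $2t^s+t^{1-2s}$ is strictly increasing on $[1/3,1/2]$. ∎

## 7 Conclusion and further work

We have determined, up to constant factors, the least excess loss achievable with $n$ adaptively chosen $\epsilon$-DP mechanisms in two settings: identifying the secret on any finite graph, and answering any query on a diamond-free graph. In both settings, once some edge changes the answer, the order depends only on whether three mutually adjacent secrets have three different answers.

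One case remains open. For a general query on a graph that is not diamond-free and has no critical triangle, we have only the bounds of Theorem 1(1). We also have not determined the leading constants, and we make no claim of computational efficiency when the set of secrets is large. Finally, the strategy of Section 5.1 does not depend on $n$, whereas that of Section 5.2 does. It would be interesting to know whether the order $\gamma^n$ can be reached without knowing the number of observations in advance.
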